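\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }

\begin{document}

\noindent MSC 49J52, 42B35, 52A20, 60D05

\begin{center}
{\large\bf ONE STEKLOV AVERAGING OF A LIPSCHITZ FUNCTION:\\
THE OPTIMAL SMOOTHNESS EXPONENT AND\\
THE SUBDIFFERENTIAL OF THE SECOND ORDER}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Prudnikov defines generalized Hessians of a Lipschitz function by
averaging it twice over a convex body. We study what a single averaging
can do in $\R^n$, $n\ge2$. A random convex body with $C^2$ boundary is
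constructed such that, for each given Lipschitz function, the averages
over all its affine images almost surely belong to $C^s$ for every
$s<(n+3)/2$. In particular, they are twice continuously differentiable.
There is a Lipschitz function for which no bounded averaging set gives
any $s>(n+3)/2$, and no fixed convex body gives even $C^2$ for all
Lipschitz functions. For $n\ge4$ the Hessians of the shrinking averages
almost surely recover the quadratic term at a given point if the Taylor
remainder is $O(|x|^2(\log\log(1/|x|))^{-\gamma})$ with $\gamma>2/(n-1)$.
For each $0<\gamma<2/(n-1)$ one function with such a remainder makes the
recovery fail for every convex body containing the origin in its
interior.

\section{Introduction}

A Lipschitz function may have no second derivative at any point, so its
generalized Hessians cannot be defined as limits of ordinary ones. One
remedy is to smooth the function first, as Ermoliev, Norkin and Wets
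\cite{ENW} did for gradients. Prudnikov \cite{P} uses the Steklov integral
$$
S_Df(x)=\frac1{|D|}\int_D f(x+y)\,dy
$$
over shrinking convex bodies $D$. One averaging makes the gradient
Lipschitz, and a second one makes the Hessian exist everywhere. The limits
of these Hessians generate his subdifferential of the second order.
Theorem 3.2 of \cite{P} asserts that it reduces to $f''(x_0)$ when $f$ has
a Taylor expansion of the second order at $x_0$. We ask how far the second
averaging can be dispensed with, both for smoothness and for this
consistency property. The set $D$ is kept fixed during each averaging, as
in the regions of constancy used in \cite{P}.

For a smooth, positively curved body the operator $S_D$ gains $(n+1)/2$
derivatives in $L^2$, by the decay of the Fourier transform \cite{H}. As
an operator on $L^\infty$ it gains only one. We prove that this difference
disappears, up to an arbitrarily small loss, when the function is fixed
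and the body is drawn from a suitable distribution (Theorem
\ref{smooth}). The distribution does not depend on the function, but the
exceptional null set does. Thus a given Lipschitz function almost surely
acquires every order of smoothness below $(n+3)/2$ from one averaging.
Section 5 shows that the exponent cannot be raised and that the
dependence of the null set on the function cannot be removed. It also
shows that the theorem, which covers all affine images at once, fails for
bodies of class $C^{2,\alpha}$.

For consistency the answer is different. With only a remainder $o(|x|^2)$
the second averaging cannot be omitted, even if the body to be dilated is
chosen after the function (Theorem \ref{negative}). For $n\ge4$ a power of
an iterated logarithm in the remainder restores consistency almost
surely, and the critical power is $2/(n-1)$ (Theorem \ref{positive}). For
$n=2,3$ we obtain sufficient conditions of power type, without claiming
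that they are optimal. The endpoints $s=(n+3)/2$ and $\gamma=2/(n-1)$ are
not decided here.

The closest earlier results known to us come from probability and
geometric measure theory. Averaging a fixed function along a random path
regularizes it, as shown by Davie \cite{Da}, Catellier and Gubinelli
\cite{CG}, and Galeati and Gubinelli \cite{GG}; see Gerencs\'er \cite{Ge}
for differentiable paths. For a fractional Brownian path of index $H$
such estimates gain up to $1/(2H)$ derivatives, together with regularity
in time. At $H=2$, the regularity of our boundary, this would be $1/4$,
whereas in the plane we need $1/2$ from the boundary curve. Shmerkin and
Suomala \cite{SS} proved H\"older continuity of convolutions for random
fractal measures, under a spatial independence hypothesis that our
surfaces do not satisfy. We borrow from these works the general scheme of
a concentration inequality followed by a union bound over a net. A
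qualitative forerunner is Marstrand's theorem \cite{M} that the
rectifiable plane curves cannot all be packed into a null set. The sharp
exponent below comes from randomizing both the position and the slope of
the boundary at every scale.

Throughout, $n\ge2$ and $d=n-1$. We write $B(x,r)$ for closed balls,
$B=B(0,1)$, $\Sigma=\partial B$, $\sigma$ for surface measure and $\nu$
for the outer normal. The classes $C^s$ are local; for noninteger $s$ they
are the usual H\"older classes. The spectrum of a function is the support
of its Fourier transform. Functions are real-valued. The positive
constants $c,C$ are nonrandom and may change from line to line.

\section{The construction of the random convex body}

For $j\ge1$ put $\ell_j=2^{-j}$ and $a_j=aj^{-2}$, where $a>0$ is a small
constant. Let $\Q_j$ be the family of half-open dyadic cubes of side
$\ell_j$ that meet $\Sigma$, and let $c_Q$ be the centre of $Q$. Fix
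$\zeta\in C_c^\infty((-1,1)^n)$ equal to $1$ near $[-1/2,1/2]^n$. To the
cubes of all levels attach independent random parameters
$\omega_Q=(b_Q,M_Q)\in\R^n\times\R^{n\times n}$ with a common density
$\rho\in C_c^\infty$. Define
\begin{equation}\label{Phi}
\Phi(y)=y+\sum_{j\ge1}a_j\sum_{Q\in\Q_j}
\zeta\Big(\frac{y-c_Q}{\ell_j}\Big)
\big(\ell_j^2b_Q+\ell_jM_Q(y-c_Q)\big),\qquad \D=\Phi(B).
\end{equation}

\begin{lem}\label{body}
If $a$ is small enough, then for all parameters in the support of $\rho$
the map $\Phi$ is an orientation-preserving $C^2$ diffeomorphism of
$\R^n$. The set $\D$ is a convex body with $C^2$ boundary and positive
principal curvatures, and $B(0,1/2)\subset\D\subset B(0,2)$.
\end{lem}
\pf At most $2^n$ terms of level $j$ are nonzero at any point, and each
has $C^2$ norm at most $Ca_j$. Hence $\|\Phi-\mathrm{id}\|_{C^2}\le Ca$.
For small $a$ the inverse exists and satisfies the same bound. This gives
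the inclusions, and shows that the Hessian of $|\Phi^{-1}|^2$ is at least
the identity on $B(0,3)$. The set $\D$ is the sublevel set of this function
at the regular value $1$. $\Box$

\medskip
We fix such an $a$. Let $\F_j$ be the $\sigma$-algebra generated by the
parameters of levels at most $j$, with $\F_0$ trivial. Colour the cubes of
each level with $3^n$ colours according to their integer coordinates
modulo $3$. For $R\in\Q_j$, a term of (\ref{Phi}) of level at least $j$
affects $\Phi$ or $\Phi'$ on $R$ only if its cube lies in the concentric
half-open cube $3R$. The cubes $3R$ of one colour are disjoint. Therefore:

\medskip
\noindent(I) {\it Conditionally on $\F_{j-1}$, the restrictions of
$(\Phi,\Phi')$ to distinct cubes $R\in\Q_j$ of one colour are functions of
disjoint sets of independent parameters.}

\medskip
We use (I) through the following standard device; compare Janson \cite{J}.

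\begin{lem}\label{colour}
Suppose that finitely many random variables $U_i$ with $|U_i|\le3^{-n}$
are divided into $3^n$ classes, each consisting of independent variables.
Then
$$
\E\exp\Big(\sum U_i\Big)\le\exp\Big(\sum\E U_i+3^n\sum\E U_i^2\Big).
$$
\end{lem}
\pf By H\"older's inequality over the classes and by independence, the
left side is at most $\prod_i(\E e^{3^nU_i})^{3^{-n}}$. Now use
$e^u\le1+u+u^2$ for $|u|\le1$, and then $1+v\le e^v$. $\Box$

\begin{lem}\label{osc}
Let $F$ be a Schwartz function with spectrum in $\{|\xi|\ge\lambda\}$,
$\lambda>0$. Then $F=\lambda^{-1}\mathrm{div}\,G$ for a Schwartz vector
field $G$ with spectrum in the same set and
$\|G\|_\infty\le C\|F\|_\infty$. Moreover, for $u\in C_c^\infty(\R^n)$,
$z\in\R^n$, $t>0$ and integers $N\ge0$,
\begin{equation}\label{parts}
\Big|\int F(z+tv)u(v)\,dv\Big|\le
C_N(t\lambda)^{-2N}\|F\|_\infty\|\Delta^Nu\|_1 .
\end{equation}
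\end{lem}
\pf The symbols $\xi_l|\xi|^{-2}$ and $|\xi|^{-2N}$, $N\ge1$, smoothly cut
off near the origin, have integrable kernels, as one sees by summing their
dyadic pieces. By scaling, $G=\lambda\nabla\Delta^{-1}F$ has the required
bound and $\|\Delta^{-N}F\|_\infty\le C_N\lambda^{-2N}\|F\|_\infty$.
Integration by parts gives (\ref{parts}). $\Box$

\medskip
Take $F$ and $G$ as in Lemma \ref{osc}, with $\|F\|_\infty\le1$. The
divergence theorem and the parametrization $\Phi:\Sigma\to\partial\D$ give
\begin{equation}\label{X}
X:=\lambda\int_{\D}F=\int_\Sigma Y\,d\sigma,\qquad
Y(y)=\big\langle G(\Phi(y)),\,(\mathrm{cof}\,\Phi'(y))\,y\big\rangle ,
\end{equation}
where $\mathrm{cof}$ is the cofactor matrix. Note that $|Y|\le C$.

\begin{lem}\label{two}
For $R\in\Q_j$, $y,y'\in R\cap\Sigma$ and every $N\ge1$,
\begin{align}
|\E[Y(y)\mid\F_{j-1}]|&\le C_N(1+a_j\ell_j^2\lambda)^{-N},\label{onept}\\
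|\E[Y(y)Y(y')\mid\F_{j-1}]|&\le
C_N(1+a_j\ell_j\lambda|y-y'|)^{-N}.\label{twopt}
\end{align}
\end{lem}
\pf It suffices to prove the bounds with all parameters frozen except
$\omega_R=(b,M)$. On $R$ we have
$$
\Phi(y)=\Phi_0(y)+a_j\ell_j^2b+a_j\ell_jM(y-c_R),\qquad
\Phi'(y)=\Phi_0'(y)+a_j\ell_jM,
$$
where $\Phi_0$ does not depend on $(b,M)$. The entries of
$\mathrm{cof}\,\Phi'(y)$ are polynomials in $M$ of degree at most $n-1$,
with uniformly bounded coefficients. Fixing $M$ and applying (\ref{parts})
to the components of $G$ in the variable $b$, we get (\ref{onept}).

For (\ref{twopt}) we may assume $y\ne y'$. Put $e=(y-y')/|y-y'|$ and
$$
\Lambda v=\big(-\ell_j^{-1}\langle e,y'-c_R\rangle v,\ ve^{T}\big),
\qquad v\in\R^n .
$$
Adding $\Lambda v$ to $(b,M)$ leaves $\Phi(y')$ unchanged and adds
$a_j\ell_j|y-y'|v$ to $\Phi(y)$. Write $(b,M)=w+\Lambda v$ with $w$
orthogonal to the range of $\Lambda$. Since $|v|\le|\Lambda v|\le C|v|$,
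the Jacobian of this substitution is bounded, and $v,w$ range over bounded
sets. For fixed $w$ the vector $G(\Phi(y'))$ is constant and bounded. The
density $\rho(w+\Lambda v)$ times the cofactor entries is a compactly
supported function of $v$ whose derivatives of each order are uniformly
bounded. Apply (\ref{parts}) in $v$ with $t=a_j\ell_j|y-y'|$ and integrate
in $w$. $\Box$

\begin{thm}\label{main}
For each $0<\kappa<(n+1)/2$ there is $C_\kappa$ such that
$$
\E\exp\Big(\lambda^\kappa\Big|\int_{\D}F\Big|\Big)\le C_\kappa
$$
for all $\lambda>0$ and all Schwartz functions $F$ with $\|F\|_\infty\le1$
and spectrum in $\{|\xi|\ge\lambda\}$.
\end{thm}
\pf For bounded $\lambda$ this is trivial, so let $\lambda$ be large. We
may assume $\kappa=1+d/2-\eps$ with $0<\eps<1/2$. Put
$\tau=\lambda^{d/2-\eps}$. By (\ref{X}) it suffices to bound
$\E e^{\pm\tau X}$.

Let $m$ be the largest integer with $\ell_m\ge\lambda^{-1/2+\eps/(2d)}$.
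Then $2\le m\le C\log\lambda$. For $Q\in\Q_m$ put
$X_Q=\int_{Q\cap\Sigma}Y\,d\sigma$, so that $X=\sum X_Q$. We have
$|X_Q|\le C\ell_m^d$ and $a_m\ell_m^2\lambda\ge\lambda^{\eps/(2d)}$. Using
(\ref{onept}) with large $N$, we obtain
\begin{equation}\label{small}
\tau|X_Q|\le C\lambda^{-\eps/2}\le3^{-n},\qquad
\tau\sum_{Q\in\Q_m}|\E[X_Q\mid\F_{m-1}]|\le1 .
\end{equation}

{\it Step 1: a bound that is the same at all scales.} For $1\le j\le m$ and
$R\in\Q_j$ let
$$
V_R=\sum_{Q\in\Q_m,\ Q\subset R}X_Q^2 .
$$
Since $\sigma(\Sigma\cap B(y,t))\le Ct^d$, we have
$\int_\Sigma(1+q|y-y'|)^{-d-1}d\sigma(y')\le Cq^{-d}$ for $q>0$. Writing
each $X_Q^2$ as a double integral and using (\ref{twopt}), we get
$$
\E[V_R\mid\F_{j-1}]\le C\ell_j^d(a_j\ell_j\lambda)^{-d}
=C(a_j\lambda)^{-d}.
$$
Thus, with $H=C(a_m\lambda)^{-d}$,
\begin{equation}\label{H}
\E[V_R\mid\F_{j-1}]\le H\qquad(R\in\Q_j,\ 1\le j\le m).
\end{equation}

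{\it Step 2: an exponential moment of the conditional variance.} This step
is a version, on the tree of cubes, of Khasminskii's passage from
conditional first moments to exponential moments. Put
$$
Z_j=\sum_{Q\in\Q_m}\E[X_Q^2\mid\F_j],\qquad L=6^nH .
$$
For $1\le j\le m-1$ we have $Z_j=\sum_{R\in\Q_j}W_R$, where
$W_R=\E[V_R\mid\F_j]$. Applying (\ref{H}) to the children of $R$ gives
$0\le W_R\le2^nH$. By (I), the $W_R$ of one colour are conditionally
independent given $\F_{j-1}$. Lemma \ref{colour}, applied conditionally to
$tW_R$, and the inequality $W_R^2\le2^nHW_R$ yield
\begin{equation}\label{iter}
\E[e^{tZ_j}\mid\F_{j-1}]\le e^{(t+Lt^2)Z_{j-1}},\qquad 0<t\le1/L .
\end{equation}
Start from $t=\theta:=1/(4Lm)$ and use (\ref{iter}) for
$j=m-1,\dots,1$. As long as $t\le2\theta$, each step increases $t$ by at
most $4L\theta^2=\theta/m$. Hence $t\le2\theta\le1/L$ throughout. There
are at most $5^n$ cubes in $\Q_1$, so $Z_0\le L$ by (\ref{H}). Therefore
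\begin{equation}\label{Z}
\E e^{\theta Z_{m-1}}\le e^{2\theta Z_0}\le e .
\end{equation}

{\it Step 3: conclusion.} For large $\lambda$ we have
$\theta\ge c\lambda^d(\log\lambda)^{-2d-1}\ge3^n\tau^2$. By (I) and
(\ref{small}), Lemma \ref{colour} applies to $\pm\tau X_Q$ conditionally on
$\F_{m-1}$ and gives
$$
\E[e^{\pm\tau X}\mid\F_{m-1}]\le\exp(1+3^n\tau^2Z_{m-1})
\le\exp(1+\theta Z_{m-1}).
$$
By (\ref{Z}), $\E e^{\pm\tau X}\le e^2$. $\Box$

\section{The smoothness of the Steklov integral}

We first make the estimate uniform over affine images. For a compact set
$\Gamma\subset\R^n\times GL_n(\R)$ put
$$
\M_\Gamma(F)=\max_{(x,A)\in\Gamma}\Big|\int_{\D}F(x+Ay)\,dy\Big| .
$$

\begin{lem}\label{net}
Let $0<\kappa<(n+1)/2$ and $\lambda\ge1$. If $F$ is a Schwartz function
with $\|F\|_\infty\le1$ and spectrum in $\{\lambda/2\le|\xi|\le2\lambda\}$,
then $\E\exp(\lambda^\kappa\M_\Gamma(F))\le C_{\kappa,\Gamma}$.
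\end{lem}
\pf Choose $\kappa<\kappa'<\kappa''<(n+1)/2$; we may assume that $\lambda$
is large. For $(x,A)\in\Gamma$ the function $F(x+A\,\cdot)$ has spectrum
in $\{|\xi|\ge c\lambda\}$, and
$(c\lambda)^{\kappa''}\ge\lambda^{\kappa'}$. By Bernstein's inequality its
integral over $\D$ is $C\lambda$-Lipschitz in $(x,A)$. The set $\Gamma$
contains a $\lambda^{-n-2}$-net with at most $C\lambda^p$ points,
$p=p(n)$. Applying Theorem \ref{main} with exponent $\kappa''$ at these
points, we get $\E\exp(\lambda^{\kappa'}\M_\Gamma(F))\le C\lambda^p$. By
Jensen's inequality,
$$
\E\exp(\lambda^{\kappa}\M_\Gamma(F))\le
(C\lambda^p)^{\lambda^{\kappa-\kappa'}},
$$
and the right side is bounded. $\Box$

\medskip
Let $g=\sum_{i\ge0}P_ig$ be a smooth Littlewood--Paley decomposition with
real kernels. The spectrum of $P_0g$ lies in $\{|\xi|\le2\}$, and that of
$P_ig$, $i\ge1$, in $\{2^{i-1}\le|\xi|\le2^{i+1}\}$. If $g$ is bounded and
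compactly supported, the pieces are Schwartz functions and the series
converges in $L^1$. We use the standard bounds
\begin{equation}\label{LP}
\|\partial^\beta P_ig\|_\infty\le C_\beta2^{i|\beta|}\|g\|_\infty,\qquad
\|\partial^\beta P_ig\|_\infty\le C_\beta2^{i(|\beta|-1)}\mathrm{Lip}\,g,
\end{equation}
the second for Lipschitz $g$ and $i\ge1$.

\begin{thm}\label{smooth}
Let $n\ge2$.

(a) For each locally bounded measurable $g$, almost surely
$S_{A\D}\,g\in C^s(\R^n)$ for all $A\in GL_n(\R)$ and all $0<s<(n+1)/2$.

(b) For each locally Lipschitz $f$, almost surely $S_{A\D}f\in C^s(\R^n)$
for all $A\in GL_n(\R)$ and all $0<s<(n+3)/2$.
\end{thm}
\pf We have $S_{A\D}\,g(x)=|\D|^{-1}\int_{\D}g(x+Ay)\,dy$. By a countable
exhaustion it suffices to treat $(x,A)\in\Gamma$, where $\Gamma$ is the
product of a ball and a compact subset of $GL_n(\R)$. We may then assume
that $g$ has compact support.

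By (\ref{LP}), Lemma \ref{net}, Markov's inequality and the
Borel--Cantelli lemma, almost surely
$$
\M_\Gamma(\partial^\beta P_ig)=O\big(i\,2^{i(|\beta|-\kappa)}\big),
\qquad i\to\infty,
$$
for every multi-index $\beta$ and every rational $\kappa\in(0,(n+1)/2)$.
Interpolating between consecutive integer orders, we see that the $C^s$
norm of $S_{A\D}P_ig$ on the ball is $O(i2^{i(s-\kappa)})$, uniformly in
$A$. So $\sum_iS_{A\D}P_ig$ converges in $C^s$ for $s<\kappa$. Its sum is
$S_{A\D}\,g$, because $\sum P_ig=g$ in $L^1$. This proves (a). For (b),
apply (a) to the partial derivatives of $f$ and use
$\partial_lS_{A\D}f=S_{A\D}\partial_lf$. $\Box$

\medskip
Translating the body only translates the average, so the theorem covers
all nondegenerate affine images of $\D$.

\section{Application to the subdifferential of the second order}

Let $D$ be a convex body with $0\in\mathrm{int}\,D$, and suppose that
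$S_{rD}f\in C^2$ for all $r>0$. By Theorem \ref{smooth}, this holds almost
surely for $D=\D$ and a given locally Lipschitz $f$. The analogue of the
construction in \cite{P} with one averaging is
$$
\partial^2_Df(x_0)=\mathrm{co}\,\Big\{\lim_{k\to\infty}(S_{r_kD}f)''(x_k):\
r_k\to+0,\ x_0\in\mathrm{int}\,(x_k+r_kD)\Big\},
$$
where only finite limits are taken.

With two averagings over the same body, consistency is immediate. The
second derivatives of $1_D*1_D$ are finite measures, so
$$
\|(S_{rD}S_{rD}u)''(x)\|\le C_Dr^{-2}\sup_{x+2rD}|u|
$$
for locally Lipschitz $u$, and a remainder $o(|x-x_0|^2)$ contributes
nothing in the limit. One averaging requires more of the remainder.

\begin{thm}\label{positive}
Fix a locally Lipschitz function $f$, a point $x_0$ and a function
$T\in C^2(\R^n)$, for instance a quadratic polynomial. Suppose that one of
the following holds as $x\to0$:

(i) $n\ge4$ and $(f-T)(x_0+x)=O\big(|x|^2(\log\log(1/|x|))^{-\gamma}\big)$
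for some $\gamma>2/(n-1)$;

(ii) $n\in\{2,3\}$ and $(f-T)(x_0+x)=O(|x|^{2+\alpha})$ for some
$\alpha>(3-n)/(n-1)$.

\noindent Then almost surely
$$
\lim_{r\to+0}\ \sup_{|x-x_0|\le2r}\|(S_{r\D}f)''(x)-T''(x_0)\|=0 ,
$$
and hence $\partial^2_{\D}f(x_0)=\{T''(x_0)\}$.
\end{thm}
\pf The conclusion is clear for $T$ in place of $f$. So we may assume
$T=0$ and $x_0=0$. Take $\chi\in C_c^\infty$ equal to $1$ on $B(0,5)$ and
put $u_k(z)=4^kf(2^{-k}z)\chi(z)$. For large $k$,
$$
\|u_k\|_\infty\le Cw_k,\qquad \mathrm{Lip}\,u_k\le C2^k,
$$
where $w_k=(\log k)^{-\gamma}$ in case (i) and $w_k=2^{-k\alpha}$ in case
(ii). Let $\Gamma=\{(z,tI):|z|\le2,\ 1/2\le t\le1\}$ and
$$
m_{k,i}=\max_{|\beta|=2}\M_\Gamma(\partial^\beta P_iu_k).
$$
If $r=2^{-k}t$ with $1/2\le t\le1$, and $|x|\le2r$, then
$(S_{r\D}f)''(x)=(S_{t\D}u_k)''(2^kx)$. The proof of Theorem \ref{smooth}
justifies termwise differentiation, almost surely for all $k$. It therefore
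suffices to show that $\sum_{i\ge0}m_{k,i}\to0$.

The divergence theorem on $\D$ and (\ref{LP}) give
\begin{equation}\label{det}
m_{k,i}\le C2^iw_k\qquad(i\ge0).
\end{equation}
Fix $0<\kappa<(n+1)/2$. By (\ref{LP}) and Lemma \ref{net}, for $i\ge1$ the
inequality
\begin{equation}\label{ran}
m_{k,i}\le C2^{i(2-\kappa)}\min(w_k,2^{k-i})\,(2\log k+i)
\end{equation}
fails with probability at most $Ck^{-2}e^{-i}$. Almost surely it thus
holds for all large $k$ and all $i\ge1$.

In case (i) choose $\kappa\in(2,(n+1)/2)$ with $\gamma(\kappa-1)>1$. Use
(\ref{det}) when $2^i\le(\log k)^{1/(\kappa-1)}$ and (\ref{ran})
otherwise. This gives
$$
\sum_im_{k,i}\le Cw_k(\log k)^{1/(\kappa-1)}\to0 .
$$

In case (ii) the assumption on $\alpha$ allows us to choose $p$ with
$(3-n)/2<p<\alpha/(1+\alpha)$, and then $\kappa\in(2-p,(n+1)/2)$. Use
(\ref{det}) for $i=0$. For $i\ge1$ use (\ref{ran}) and
$\min(w_k,2^{k-i})\le w_k^{1-p}2^{(k-i)p}$. We obtain
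$$
\sum_im_{k,i}\le Cw_k+C2^{k(p-\alpha(1-p))}\log k\to0 .\qquad\Box
$$

We turn to the lower bound. For an integer $K\ge2$ let $\mathcal C_K$ be
the class of convex bodies $D$ with $B(0,1/K)\subset D\subset B(0,K)$. The
gauge $h_0(x)=\inf\{t>0:x\in tD_0\}$ of a body $D_0\in\mathcal C_K$ is
convex and $K$-Lipschitz, and $|x|/K\le h_0(x)\le K|x|$. If $h$ is smooth
and convex and $|h-h_0|\le1/(4K^2)$, then for every $D\in\mathcal C_K$
\begin{equation}\label{gauge}
\int_D\Delta h\ \ge\int_{B(0,1/K)}\Delta h\ \ge\
K\int_{|y|=1/K}(h(y)-h(0))\,d\sigma(y)\ \ge\ c_K .
\end{equation}

We also need Bronshtein's theorem \cite{Br}: for small $\delta$, the convex
bodies contained in $B$ have a $\delta$-net in the Hausdorff metric with at
most $\exp(C\delta^{-d/2})$ elements.

\begin{lem}\label{family}
For each $K$ and all sufficiently large $\lambda$ there are smooth
functions $g_1,\dots,g_N$, $N\le\exp(C_K\lambda^{d/2})$, supported in
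$\{1/(2K)\le|x|\le2K\}$, such that $|g_i|\le2$, $|\nabla g_i|\le
C_K\lambda$ and
$$
\max_i\Delta S_Dg_i(0)\ge c_K\lambda\qquad\mbox{for every }D\in\mathcal C_K.
$$
\end{lem}
\pf Put $\delta=1/(4K\lambda)$. By Bronshtein's theorem, $\mathcal C_K$
contains a $\delta$-net of the stated size. Let $D_0$ be an element of the
net, $h_0$ its gauge, and $h$ a mollification of $h_0$ at radius $\delta$.
Then $h$ is smooth, convex and $K$-Lipschitz, and $|h-h_0|\le K\delta$. Fix
$\vartheta\in C_c^\infty((-2,2))$ with $|\vartheta|\le2$ and
$\vartheta(t)=t$ on $[-1,1]$, and associate with $D_0$ the function
$g=\vartheta(\lambda(h-1))$. It has the required bounds and, for large
$\lambda$, the required support.

Let $D\in\mathcal C_K$ be within distance $\delta$ of $D_0$. Then
$D\subset(1+K\delta)D_0$ and $D_0\subset(1+K\delta)D$. Hence
$|h_0-1|\le K\delta$ and $|\lambda(h-1)|\le1/2$ on $\partial D$. So
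$g=\lambda(h-1)$ near $\partial D$. The divergence theorem and
(\ref{gauge}) give $\int_D\Delta g=\lambda\int_D\Delta h\ge c_K\lambda$. It
remains to divide by $|D|\le C_K$. $\Box$

\begin{thm}\label{negative}
Let $n\ge2$ and $0<\gamma<2/(n-1)$. There is a compactly supported
$f\in C^1(\R^n)$, smooth away from $0$, with
$$
f(x)=O\big(|x|^2(\log\log(1/|x|))^{-\gamma}\big),\qquad x\to0,
$$
such that for every convex body $D$ with $0\in\mathrm{int}\,D$ all the
averages $S_{rD}f$ belong to $C^2$, but
$\limsup_{r\to+0}\Delta S_{rD}f(0)=+\infty$ and $\partial_D^2f(0)$ is
unbounded.
\end{thm}
\pf We construct $f=\sum_{K\ge2}f_K$ inductively. Given $K$, take a large
$\lambda=\lambda_K$ and the functions $g_i$ and the constant $c_K$ of Lemma
\ref{family}. Put
$$
r_i=\lambda^{-2}(8K^2)^{-i},\qquad
f_K(x)=\frac{K}{c_K\lambda}\sum_{i=1}^Nr_i^2\,g_i(x/r_i).
$$
The terms are supported in the disjoint annuli
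$\{r_i/(2K)\le|x|\le2Kr_i\}$, all contained in $B(0,\lambda^{-2}/(4K))$. On
these annuli
$$
|\nabla f_K|\le C_K\lambda^{-2},\qquad |f_K(x)|\le C_K\lambda^{-1}|x|^2,
\qquad \log\log(1/|x|)\le C_K\lambda^{d/2}.
$$
Since $\gamma d/2<1$, we can choose $\lambda$ so large that
$|\nabla f_K|\le1/K$ and $|f_K(x)|\le|x|^2(\log\log(1/|x|))^{-\gamma}$
there. We also require $K\lambda^{-2}$ to be less than $1/K$ and less than
the inner radii of all earlier annuli. Then all the annuli are disjoint
and accumulate only at $0$, so $f$ has the stated regularity and size.

As $f\in C^1$, the matrix
\begin{equation}\label{hess}
(S_{rD}f)''(x)=\frac1{r|D|}\int_{\partial D}
\nabla f(x+ry)\,\nu(y)^T\,d\sigma(y)
\end{equation}
exists and is continuous in $(x,r)$ for $r>0$. The body $D$ belongs to
$\mathcal C_K$ for all large $K$. For such $K$ choose $i$ with
$\Delta S_Dg_i(0)\ge c_K\lambda$. The surface $r_i\partial D$ lies inside
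the $i$-th annulus of $f_K$, so only that term contributes to
(\ref{hess}) at $x=0$, $r=r_i$. Hence $\Delta S_{r_iD}f(0)\ge K$.

On the other hand, for $r=\lambda_K^{-2}$ the surface $r\partial D$ misses
all the annuli, and $(S_{rD}f)''(0)=0$. By continuity,
$\|(S_{rD}f)''(0)\|$ takes any prescribed positive value for arbitrarily
small $r$. Passing to a convergent subsequence, we find a matrix of that
norm in $\partial^2_Df(0)$. $\Box$

\section{The limits of the smoothing}

The following examples show that three features of Theorem \ref{smooth}(b)
cannot be improved: the exponent, the order of the quantifiers, and the
regularity of the boundary.

\begin{ex}
There is a Lipschitz function $f\in C^1(\R^n)$ such that
$S_Df\notin C^s(\R^n)$ for every $s>(n+3)/2$ and every bounded measurable
set $D$ of positive measure.
\end{ex}
\pf The Rudin--Shapiro signs $\eps_k=\pm1$ satisfy
$|\sum_{0\le k<2^j}\eps_ke^{\mathrm ikt}|\le2^{(j+1)/2}$ for all $j\ge0$
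and real $t$; see \cite{R}. Put
$$
U_j(x)=\prod_{l=1}^n\sum_{|k|<2^j}\eps_{|k|}e^{\mathrm ikx_l},\qquad
g=\sum_{j\ge1}j^{-2}2^{-j(1+n/2)}(U_j-U_{j-1}).
$$
Since $\|U_j\|_\infty\le C2^{jn/2}$, Bernstein's inequality shows that $g$
is a real $C^1$ function on the torus $\mathbb T^n=\R^n/2\pi\mathbb Z^n$.
For every $\eps>0$ its Fourier coefficients satisfy
$|\hat g(k)|\ge c_\eps|k|^{-1-n/2-\eps}$, $k\ne0$.

Let $E\subset(-1,1)^n$ have positive measure, and suppose that
$S_Eg\in C^s$ with $s>(n+3)/2$. Then $S_Eg$ belongs to the Sobolev space
$H^{s'}(\mathbb T^n)$ for all $s'<s$. Its Fourier coefficients are a
constant multiple of $\hat g(k)\hat 1_E(-k)$. Hence $1_E\in H^t(\mathbb
T^n)$ for some $t\in(1/2,1)$, and
$$
\|1_E(\cdot+v)-1_E\|_1=\|1_E(\cdot+v)-1_E\|_2^2\le C|v|^{2t}=o(|v|).
$$
So $1_E$ has zero distributional gradient on the torus, which is
impossible.

Choose a locally finite family of disjoint cubes of sides $40q$,
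$q=1,2,\dots$. Take smooth cutoffs $0\le\chi_q\le1$ supported in them,
equal to $1$ on the concentric cubes of sides $20q$, and with uniformly
bounded gradients. The function $f=\sum_q\chi_q\,g(\cdot/q)$ is Lipschitz
and $C^1$. If $D\subset(-q,q)^n$, then $S_Df(x)=(S_{D/q}\,g)(x/q)$ on a
cube of side $18q$. This exceeds the period $2\pi q$, so
$S_Df\notin C^s$. $\Box$

\begin{ex}
For every convex body $D$ there is a Lipschitz function $f$ with
$S_Df\notin C^2(\R^n)$.
\end{ex}
\pf This is a gliding hump argument. After a translation,
$D\in\mathcal C_K$ for some $K$. Let $h$ be its gauge and $\eta_\delta$ a
standard even mollifier supported in $B(0,\delta)$. For Lipschitz $f$ put
$$
I_\delta(f)=\int_D\Delta(f*\eta_\delta)=\int\langle\nabla f,v_\delta\rangle,
\qquad v_\delta(x)=\int_{\partial D}\eta_\delta(x-y)\nu(y)\,d\sigma(y).
$$
If $S_Df\in C^2$, then $I_\delta(f)\to|D|\,\Delta S_Df(0)$ as
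$\delta\to0$. By (\ref{gauge}), $I_\delta(h)\ge c_K$ for small $\delta$.

The integrable field $v_\delta$ is supported in $\{|h-1|\le K\delta\}$,
and the level sets of $h$ are null. So we can choose $\delta_k\downarrow0$
with
$$
\int_{|h-1|\le K\delta_{k+1}}|v_{\delta_k}|\le1/k .
$$
Let $u$ be a Lipschitz function on $\R$ with $u'(t)=(-1)^k$ for
$K\delta_{k+1}<|t-1|<K\delta_k$ and $u'=0$ almost everywhere else. For
$f=u\circ h$ we get $(-1)^kI_{\delta_k}(f)\ge c_K-2K/k$ for large $k$.
Thus $I_\delta(f)$ has no limit. $\Box$

\medskip
The last example uses Blaschke's rolling theorem \cite{BS}: if a convex
body has $C^2$ boundary with all principal curvatures at most $1$, then it
contains every unit ball internally tangent to its boundary.

\begin{ex}
There is a Lipschitz function $f$ with the following property. Every
convex body with boundary of class $C^{2,\alpha}$, $0<\alpha\le1$, has a
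similar copy $D$ such that $S_Df\notin C^s(\R^n)$ for all
$$
s>s_\alpha:=\frac{n+3}2-\frac{\alpha}{4+2\alpha}.
$$
\end{ex}
\pf Let $f(x)=\chi(x)\max(1-|x|,0)$, where $\chi\ge0$ is smooth, supported
in $\{x_n>1/2\}$, and equal to $1$ near $e_n=(0,\dots,0,1)$. Choose the
copy $D$ so that the maximum of all its principal curvatures is $1$ and is
attained at $e_n\in\partial D$ in the direction of the $x_1$ axis, with
$\nu(e_n)=e_n$. By the rolling theorem, $B\subset D$.

Put $w(t)=\int f-|D|\,S_Df(te_n)$, the integral of $f$ outside $D+te_n$.
For $0\le t\le1$ the support of $f$ lies in $B+te_n$, so $w(t)=0$.

Write $x=(x_1,x'',x_n)$, omitting $x''$ if $n=2$. Near $e_n$ the surfaces
$\partial D$ and $\partial B$ are graphs over $(x_1,x'')$. By Taylor's
formula their heights differ by at most $C(|x_1|^{2+\alpha}+|x''|^2)$. This
is at most $\delta/2$ on the set $|x_1|\le c\delta^{1/(2+\alpha)}$,
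$|x''|\le c\delta^{1/2}$. Over this set consider the points at vertical
depth between $\delta/4$ and $\delta/3$ below the upper half of
$\partial B$. For small $\delta$ they lie outside $D-\delta e_n$, and
$f\ge c\delta$ at them. Consequently
$$
w(-\delta)\ge c\,\delta^{2+(n-2)/2+1/(2+\alpha)}=c\,\delta^{s_\alpha}.
$$
A $C^s$ function vanishing on $[0,1]$ is $O(\delta^s)$ at $-\delta$. Hence
$S_Df\in C^s$ forces $s\le s_\alpha$. $\Box$

\bigskip
\noindent{\bf Summary}

\medskip
Let $n\ge2$. The supremum of the orders of smoothness that can be
guaranteed by one Steklov averaging of a Lipschitz function, when the
convex body may depend on the function, equals $(n+3)/2$. For each given
function, the random $C^2$ body (\ref{Phi}) almost surely attains all
smaller orders. Generalized Hessians can therefore be defined with one
averaging. Their agreement with the Taylor expansion, however, requires
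more than a remainder $o(|x|^2)$. For $n\ge4$ the critical extra factor,
among the powers of the iterated logarithm, is
$(\log\log(1/|x|))^{-2/(n-1)}$.

\begin{thebibliography}{99}

\bibitem{P} I.M. Prudnikov, The subdifferentials of the first and second
orders for Lipschitz functions, arXiv:1307.6015; J. Optim. Theory Appl.
(2016), doi:10.1007/s10957-016-1010-2.

\bibitem{ENW} Yu.M. Ermoliev, V.I. Norkin, R.J-B. Wets, The minimization of
semicontinuous functions: mollifier subgradients, SIAM J. Control Optim.
33 (1995), 149--167.

\bibitem{H} C.S. Herz, Fourier transforms related to convex sets, Ann. of
Math. 75 (1962), 81--92.

\bibitem{Da} A.M. Davie, Uniqueness of solutions of stochastic differential
equations, Int. Math. Res. Not. (2007), rnm124.

\bibitem{CG} R. Catellier, M. Gubinelli, Averaging along irregular curves
and regularisation of ODEs, Stochastic Process. Appl. 126 (2016),
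2323--2366.

\bibitem{GG} L. Galeati, M. Gubinelli, Noiseless regularisation by noise,
Rev. Mat. Iberoam. 38 (2022); arXiv:2003.14264.

\bibitem{Ge} M. Gerencs\'er, Regularisation by regular noise, Stoch.
Partial Differ. Equ. Anal. Comput. 11 (2023).

\bibitem{SS} P. Shmerkin, V. Suomala, Spatially independent martingales,
intersections, and applications, Mem. Amer. Math. Soc. 251 (2018);
arXiv:1409.6707.

\bibitem{M} J.M. Marstrand, Packing smooth curves in $\R^q$, Mathematika 26
(1979), 1--12.

\bibitem{J} S. Janson, Large deviations for sums of partly dependent random
variables, Random Structures Algorithms 24 (2004), 234--248.

\bibitem{Br} E.M. Bronshtein, $\eps$-entropy of convex sets and functions,
Siberian Math. J. 17 (1976), 393--398.

\bibitem{R} W. Rudin, Some theorems on Fourier coefficients, Proc. Amer.
Math. Soc. 10 (1959), 855--859.

\bibitem{BS} J.N. Brooks, J.B. Strantzen, Blaschke's rolling theorem in
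$\R^n$, Mem. Amer. Math. Soc. 80 (1989), no. 405.

\end{thebibliography}

\end{document}
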